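# Sun Bin's Problem: A Short Solution for Every *N*

Claude

*Autonomous unpublished manuscript*

## Introduction

In the old story, Sun Bin wins a three-race match for his patron by giving one race away: the slowest horse is sent out against the king's fastest, and the other two get easier opponents. With $N$ horses on each side, which races should be given away, and how many?

Mackenzie [M] poses the question as a card game. The cards $1,\dots,2N$ are dealt uniformly at random into our hand $a_1<\dots<a_N$ and the opponent's hand $b_1<\dots<b_N$. Without seeing the face values, we choose a permutation $\pi$ and play $a_i$ against $b_{\pi(i)}$. Each trick goes to the higher card. A strategy $\pi$ is *optimal* if it maximizes $F(\pi)$, the expected number of tricks we win.

Assad, Golden and Yee [AGY] observed that choosing a line-up is a linear assignment problem. (For variants with fixed speed classes, or with a majority of wins as the goal, see [S] and [AGLP].) According to [M], Howard Stern conjectured in 1980 that the best strategy has the form

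$$\pi_k=(N,\,N-1,\,\dots,\,N-k+1,\,1,\,2,\,\dots,\,N-k).$$

That is, we throw our $k$ lowest cards against the opponent's $k$ highest and play the rest in order. Mackenzie proved this for $N>10^7$, gave a criterion for $k$, and conjectured that the restriction on $N$ could be dropped. His is the only earlier proof I know. The proof below is much shorter and works for every $N$.

**Main Theorem.** *Let $N\ge1$, and let $k^*$ be the largest integer $k$ with $0\le k\le N/2$ such that*

$$\sum_{j=0}^{k-1}\binom Nj^2+\sum_{j=0}^{N-k}\binom{2N}{j}\ \ge\ \binom{2N}{N}.\tag{1}$$

*Then $\pi_{k^*}$ is optimal. It is the only optimal strategy unless (1) is an equality at $k^*$, in which case the optimal strategies are $\pi_{k^*}$ and $\pi_{k^*-1}$.*

**Comments on the Main Theorem.**

**(a) A correction.** The formula printed in [M] has only the last term, $\binom N{k-1}^2$, of the first sum in (1). This comes from a slip at the end of the proof of Theorem 4.1 there. The term is correctly identified as the matrix entry $p_{k,N+1-k}$, but is then evaluated as $\binom N{k-1}^2$, although Lemma 1.2 of the same paper shows that this entry is the whole sum. The Main Theorem is Mackenzie's theorem with that entry corrected.

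I do not prove that the uncorrected formula happens to select the same integer for every large $N$, and the argument in [M] does not prove it either. Proposition 4.1 shows that it does so outside a set of $N$ of density zero.

**(b) An example.** For $N=7$, the right side of (1) is $3432$. The left side is $3523$ at $k=2$ and $1962$ at $k=3$, so $k^*=2$. By Table 1.1 of [M], the strategies $\pi_2$ and $\pi_1$ win $15148$ and $15057$ tricks over all $3432$ deals. The difference is $91=3523-3432$, as formula (8) below predicts. The uncorrected expression gives $90$.

**(c) What is borrowed.** The symmetries in Lemma 1.1, the mixed Monge property, and its use to order the cards are Stern's. The overall plan is Mackenzie's. So is the idea of examining both ends of a misplaced run of thrown cards and comparing them by a monotone ratio. Everything needed from [M] is proved again here. The only outside theorem in the proof is duality for the assignment problem [E].

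The paper has four parts.

**I. Basic Results.** A reflection argument replaces the hook-sum recursion of [M].

**II. The Symmetry Lemma.** Averaging a dual solution with its mirror image, a standard device in linear programming, replaces the induction and splicing of permutations.

**III. The No-Gaps Theorem.** One exchange bounds the number of thrown cards, and an exact identity then excludes gaps. No asymptotic estimates or near-optimal comparison strategy are needed.

**IV. The Number of Tricks to Throw.** The same exchange gives (1).

## I. Basic Results

Write $\bar\imath=N+1-i$, $B=\binom{2N}N$ and $p(i,j)=\Pr(a_i>b_j)$, so that $F(\pi)=\sum_i p(i,\pi(i))$. Put

$$d(i,j)=p(i+1,j)-p(i,j),\qquad q_i=p(i,\bar\imath),\qquad \tau_k=\frac1B\sum_{l=k}^{N}\binom{2N}{N+l}.$$

**Lemma 1.1.** *We have $p(i,j)+p(j,i)=1$ and $p(i,j)=p(\bar\jmath,\bar\imath)$. Moreover,*

$$d(i,j)=\frac1B\binom{i+j-1}{i}\binom{2N-i-j}{N-i},\qquad q_i=\frac1B\sum_{l=0}^{i-1}\binom Nl^2,\tag{2}$$

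*and $q_i<\frac12$ for $i\le N/2$.*

**Proof.** For the first symmetry, exchange the hands. For the second, also reverse the face values.

Next, $d(i,j)=\Pr(a_i<b_j<a_{i+1})$. In this event $b_j=i+j$, and we hold $i$ of the cards below it and $N-i$ of those above it.

Finally, suppose we hold $l$ of the cards $1,\dots,N$, which happens in $\binom Nl^2$ deals. If $l<i$ then $b_{\bar\imath}\le N<a_i$, and otherwise $a_i\le N<b_{\bar\imath}$. This gives $q_i$. The bound follows from the symmetry $l\leftrightarrow N-l$. □

Thus, for $k\ge1$, inequality (1) says that $q_k+\tau_k\ge1$.

**Lemma 1.2 (The Mixed Monge Property).** (Stern) *The difference $w(x,y)=d(x,y+1)-d(x,y)$ has the sign of $x-y$. For $i<i'$ and $j<j'$, the quantity*

$$W=p(i,j)+p(i',j')-p(i,j')-p(i',j)$$

*is positive if $j'\le i$, and negative if $j-i=j'-i'>0$.*

**Proof.** By (2),

$$\frac{d(x,y+1)}{d(x,y)}=\frac{(x+y)(N-y)}{y(2N-x-y)}=1+\frac{N(x-y)}{y(2N-x-y)},$$

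which gives the sign of $w$. Now $W$ is the sum of $w(x,y)$ over $i\le x<i'$ and $j\le y<j'$. If $j'\le i$, every term is positive.

Suppose instead that $j-i=j'-i'>0$. A positive term has $i<j\le y<x<i'<j'$, so $w(y,x)$ also occurs in the sum. The two cancel, since the first symmetry in Lemma 1.1 gives $w(y,x)=-w(x,y)$. The negative term $w(i,j)$ is left uncancelled, so $W<0$. □

Read the cards in increasing order, stepping up for each of ours and down for each of the opponent's. This gives a uniformly random walk of $2N$ steps from height $0$ to height $0$. Call a step from height $k$ to height $k-1$ a *$k$-descent*. Crossing counts such as the following are classical in the theory of rank statistics; see [D].

**Lemma 1.3.** *For $1\le k\le N$, the expected number of $k$-descents is $\tau_k$.*

**Proof.** The walk has at least $r$ such descents exactly when its heights contain the subsequence $k,k-1,k,\dots,k-1,k$, with $r$ copies of $k$. Cut the walk at the earliest occurrence of this subsequence. The pieces are a first passage by $+k$, then $2r-2$ first passages alternately by $-1$ and $+1$, and finally an arbitrary piece with net change $-k$.

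Reflect each piece whose net change is negative. The result is a walk of $2N$ steps from $0$ to $2k+2r-2$. Every such walk arises exactly once, because the cuts are recovered as its first visits to $k,k+1,\dots,k+2r-2$. So the probability of at least $r$ descents is $\binom{2N}{N+k+r-1}/B$. Sum over $r\ge1$. □

**Lemma 1.4.** *If $1\le k\le N$ and $\tau_k>\frac12$, then $e^{k(k-1)/N}<N/k$ and $N^2>\frac52k^2(k-1)$.*

**Proof.** The identity $2l\binom{2N}{N+l}=(N+l)\binom{2N}{N+l}-(N+l+1)\binom{2N}{N+l+1}$ telescopes when summed over $l\ge k$. Hence

$$k<2k\tau_k\le\frac{N+k}{B}\binom{2N}{N+k}=N\prod_{l=1}^{k-1}\frac{N-l}{N+l}\le Ne^{-k(k-1)/N},$$

where we used $\frac{1-x}{1+x}\le e^{-2x}$ for $0\le x<1$. The second claim follows from $e^x\ge ex\ge\frac52x$ for $x\ge0$. □

## II. The Symmetry Lemma

Egerváry's duality theorem [E] says that for any real square matrix $p$ there are real numbers $x_i,y_j$ such that $x_i+y_j\ge p(i,j)$ for all $i,j$, and $\sum x_i+\sum y_j=\max_\pi\sum_i p(i,\pi(i))$.

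Put $u_i=(x_i+y_{\bar\imath})/2$. Averaging the inequalities for $(i,j)$ and $(\bar\jmath,\bar\imath)$ gives

$$u_i+u_{\bar\jmath}\ge p(i,j),\qquad\text{with equality if $j=\pi(i)$ for an optimal $\pi$.}\tag{3}$$

The equality holds because both sides, summed along $\pi$, give $\max F$. Taking $j=\bar\imath$ shows that $2u_i\ge q_i$ for every $i$.

From now on, cards are named by their ranks within a hand. Call our card $i$ *thrown* if $\pi(i)>i$, and *straight* otherwise.

**Lemma 2.1 (Symmetry Lemma).** *Let $\pi$ be optimal. Every thrown card $i$ has $\pi(i)=\bar\imath$, and hence $i\le N/2$ and $2u_i=q_i$. On the straight cards, $\pi$ is increasing.*

**Proof.** Let $j=\pi(i)>i$. By Lemma 1.1 and (3),

$$p(i,j)+p(\bar\jmath,\bar\imath)=2u_i+2u_{\bar\jmath}\ge p(i,\bar\imath)+p(\bar\jmath,j).$$

Since $\bar\imath-\bar\jmath=j-i>0$, this contradicts Lemma 1.2 unless the positions $(i,j)$ and $(\bar\jmath,\bar\imath)$ coincide. So $j=\bar\imath$.

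If straight cards $i<i'$ had $\pi(i')<\pi(i)\le i$, then exchanging their opponents would increase $F$, again by Lemma 1.2. □

If $t$ is the highest thrown card, then none of the opponent's cards $1,\dots,N-t$ meets a thrown card. Consequently,

$$\text{the $l$-th lowest straight card meets the opponent's card $l$ whenever $l\le N-t$.}\tag{4}$$

This includes every $l\le N/2$.

## III. The No-Gaps Theorem

We first ask what happens if the highest thrown card is played straight instead.

**Lemma 3.1.** *Let $1\le k\le t\le N/2$ and $n=N-t+k$. Suppose that a strategy $\pi$ has $\pi(t)=\bar t$, and $\pi(s)=s-k$ for $t<s\le n$. Define $\pi'(s)=s-k+1$ for $t\le s\le n$, and let $\pi'$ agree with $\pi$ elsewhere. Then*

$$F(\pi)-F(\pi')\le q_t+\tau_k-1,$$

*with equality if $t=k$.*

**Proof.** Since $\bar t=n-k+1$, the map $\pi'$ is a permutation, and

$$F(\pi)-F(\pi')=q_t-1+\Big[\sum_{s=t}^{n-1}d(s,s-k+1)+\Pr(a_n<b_{n-k+1})\Big].$$

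For $k\le s\le N$, let $E_s$ be the event that exactly $s$ of our cards lie below $b_{s-k+1}$. Equivalently, the step belonging to $b_{s-k+1}$ is a $k$-descent. By Lemma 1.3, $\sum_s\Pr(E_s)=\tau_k$.

For $s<N$ we have $d(s,s-k+1)=\Pr(E_s)$. If $a_n<b_{n-k+1}$, then the walk has height at least $k$ just before $b_{n-k+1}$. It must return to $0$, so some $E_s$ with $s\ge n$ occurs. The bracket is therefore at most $\tau_k$.

If $t=k$, then $n=N$ and the event $a_n<b_{n-k+1}$ is $E_N$, so the bracket equals $\tau_k$. □

Suppose an optimal strategy throws $k\ge1$ cards, the highest being $t$. By Lemma 2.1 and (4), Lemma 3.1 applies, and optimality gives $\tau_k\ge1-q_t>\frac12$. Lemma 1.4 then yields

$$N^2>\tfrac52k^2(k-1).\tag{5}$$

This bound will supply the hypothesis of the next lemma.

**Lemma 3.2.** *Let $c$ be a positive integer with $N^2\ge c^2(c+3)$. Then*

$$R(s)=\frac{d(s,s-c+1)}{q_{s+1}-q_s}$$

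*is strictly decreasing on the integers $c\le s\le N/2$.*

**Proof.** Let $c\le s\le N/2-1$. Put $y=s-c+1\ge1$, $r=N-2s-1\ge1$ and $M=c(c-1)$. By (2), $R(s+1)/R(s)=A/A'$, where

$$A=\frac{(s+1)(s+y)(s+y+1)}{y}=(s+1)(4s+2)+M+\frac{Mc}{y},$$

$$A'=\frac{(N-s)(2N-s-y)(2N-s-y-1)}{N-y}=(N-s)(4N-4s-2)+M-\frac{M(c-1)}{N-y}.$$

Subtracting,

$$A'-A=(4N+2)r-M\Big(\frac cy+\frac{c-1}{N-y}\Big)\ \ge\ (4N+2)r-\frac{McN}{y(N-y)}.$$

Since $N-2c=2y+r-1$, we have $2y\le N-2c\le2yr$. Therefore

$$2yr\cdot2(N-y)\ge(N-2c)(N+2c)\ge c^2(c-1)=Mc.$$

It follows that $A'-A\ge(4N+2)r-4Nr>0$. □

**Theorem 3.3 (No-Gaps Theorem).** *For every $N$, each optimal strategy is $\pi_k$ for some $0\le k\le N/2$.*

**Proof.** Let $\pi$ be optimal, with $k$ thrown cards. By Lemma 2.1, it is enough to show that these are $1,\dots,k$. If they are not, there is a run of thrown cards $i+1,\dots,t$, with $1\le i<t\le N/2$, whose neighbors $i$ and $t+1$ are both straight.

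Say that $i+1$ is the $c$-th lowest thrown card, so that $c\le k$ and $c\le i$. Put $j=i-c+1$. By (4), $\pi(i)=j$ and $\pi(t+1)=j+1$.

At the lower end of the run, (3) is an equality at $(i,j)$. Subtracting it from (3) at $(i+1,j)$ gives $d(i,j)\le u_{i+1}-u_i$. Since $2u_{i+1}=q_{i+1}$ and $2u_i\ge q_i$, we obtain

$$2d(i,i-c+1)\le2(u_{i+1}-u_i)\le q_{i+1}-q_i.\tag{6}$$

At the upper end, (3) is an equality at $(t+1,j+1)$, and $2u_t=q_t$. In the same way,

$$q_{t+1}-q_t\le2(u_{t+1}-u_t)\le2d(t,j+1)\le2d(t,t-c+1).\tag{7}$$

The last step uses Lemma 1.2 and $j+1\le t-c+1\le t$.

Together, (6) and (7) say that $R(i)\le\frac12\le R(t)$. This contradicts Lemma 3.2, provided that $N^2\ge c^2(c+3)$. For $c\le3$, that inequality follows from $N\ge2t\ge2c+2$. For $c\ge4$, (5) gives $N^2>\frac52c^2(c-1)\ge c^2(c+3)$. □

## IV. The Number of Tricks to Throw

**Proof of the Main Theorem.** By Theorem 3.3, we need only compare the strategies $\pi_k$ with $0\le k\le N/2$. The equality case of Lemma 3.1 gives

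$$\Delta_k:=F(\pi_k)-F(\pi_{k-1})=q_k+\tau_k-1\qquad(1\le k\le N/2).\tag{8}$$

Thus $B\Delta_k$ is the left side of (1) minus the right side. In particular, $\Delta_k<0$ for $k^*<k\le N/2$, which finishes the proof if $k^*=0$.

If $k^*\ge1$, then $\Delta_{k^*}\ge0$, so $\tau_{k^*}>\frac12$. Lemma 1.4 and the inequality $k^2\ge4(k-1)$ give $N^2>10(k^*-1)^2$. Hence $2l<N-l$ for $1\le l<k^*$, and

$$B(\Delta_l-\Delta_{l+1})=\binom{2N}{N-l}-\binom Nl^2>\binom{2N}{2l}-\binom Nl^2\ge0,$$

the last step by Vandermonde's identity. So $\Delta_1>\dots>\Delta_{k^*}\ge0$. The maximum of $F(\pi_k)$ is therefore attained at $k^*$. It is attained nowhere else, except at $k^*-1$ when $\Delta_{k^*}=0$. □

**A Final Remark.** The proof is now complete. For comparison with [M], the following proposition measures the effect of the slip described in the Introduction. Let $k'$ be the value given by the printed formula, namely the largest $k$ with $\binom N{k-1}^2/B+\tau_k\ge1$.

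**Proposition 4.1.** *For all sufficiently large $N$, we have $k'\in\{k^*-1,k^*\}$ and $F(\pi_{k^*})-F(\pi_{k'})\le4^{-N+o(N)}$. The number of $N\le X$ with $k'\ne k^*$ is $O(\sqrt{X\ln X})$.*

**Proof.** Let $N$ be large and write $k=k^*$. By Stirling's formula, $\tau_1>1$ and every $\binom Nj^2$ is less than $B/2$. So $k$ and $k'$ are positive, and both $\tau_k$ and $\tau_{k'}$ exceed $\frac12$. By Lemma 1.4, $k$ and $k'$ are $O(\sqrt{N\ln N})$. In particular $k'\le N/2$, and $k'$ satisfies (1), so $k'\le k$. Also $q_k\le kN^{2k}/B=4^{-N+o(N)}$. Next,

$$\tau_{k-1}-\tau_k=\frac1B\binom{2N}{N+k-1}\ge\frac{\tau_k}{N}>q_k.$$

Hence $\tau_{k-1}>1$, and $k'\ge k-1$.

If $k'=k-1$, then $1-q_k\le\tau_k<1$. By (8), the loss $\Delta_k$ is then less than $q_k$.

To count these exceptions, hold $k$ fixed and let $N$ vary. Each term of $\tau_k$ is a product $\prod_{i=1}^l\frac{N+1-i}{N+i}$ whose factors increase with $N$. The first factor alone shows that replacing $N$ by $N+1$ multiplies $\tau_k$ by at least $(N+1)^2/(N(N+2))$. At a large exceptional $N$ we have $q_k<(N+1)^{-2}$, so $N$ is the last integer at which $\tau_k<1$. Each value of $k$ therefore accounts for at most one large exception, and only $O(\sqrt{X\ln X})$ values of $k$ occur for $N\le X$. □
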